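# Exact minimax rates for the Cholesky coefficients in non-parametric regression for longitudinal data with a rough mean

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately the Cholesky coefficients of a constant within-subject covariance matrix can be estimated from balanced longitudinal data when the regression function is rough. The regression function has non-integer Hölder smoothness $\alpha<p/4$ in $p$ covariates. The marginal covariate densities are bounded above and below, and have smoothness $\alpha-1$ if $\alpha>1$. The minimax mean-squared error is then of exact order $(n^3\log n)^{-2\alpha/(2\alpha+p)}$ if the covariates of a subject may be arbitrarily dependent, and $n^{-6\alpha/(2\alpha+p)}/\log n$ if their pairwise joint densities are bounded. We also obtain all the intermediate rates. Correlations are thus polynomially harder to estimate than variances, even with normal errors and uniform marginal designs. For $\alpha$ in a range bounded away from $\min(1,p/4)$ from below, both rates are attained without knowing $\alpha$ and with no logarithmic penalty.

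*Keywords*: Adaptive estimation; Cholesky decomposition; Difference-based estimator; Longitudinal data; Minimax rate

## 1. Introduction

Efficient methods for longitudinal data need an estimate of the within-subject correlation, and this estimate must be separated from the unknown mean. We consider $n$ independent and identically distributed subjects, each observed a fixed number $J\ge2$ of times, with

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad x_{ij}\in[0,1]^p,\qquad \operatorname{cov}(\varepsilon_i\mid \mathbf x_i)=\Sigma=(\sigma_{jl}).\tag{1}$$

The modified Cholesky decomposition (Pourahmadi, 1999) describes $\Sigma$ through the coefficients $\phi=(\phi_{jl})_{l<j}$ and residual variances $d_j^2$ of the linear regressions of $\varepsilon_{ij}$ on its predecessors. For $p=1$, Yao and Li (2013) estimated $\phi$ and $m$ together by profile least squares and obtained root-$n$ convergence for $\phi$. They allowed the covariates of a subject to be dependent, but required a pilot estimate of $m$ with uniform error $o_p(n^{-1/4})$. Over a Hölder ball of smoothness $\alpha$, such a pilot exists only if $\alpha>p/2$. This leaves open how well $\phi$ can be estimated when $m$ is rough, or when $p$ is large.

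The corresponding question for a variance is well studied. Wang *et al.* (2008) treated fixed designs. For random designs, pairs of close observations give mean-squared error $n^{-8\alpha/(4\alpha+p)}$ when $\alpha<\min(1,p/4)$ (Robins *et al.*, 2008). This rate is optimal (Shen *et al.*, 2020; Aronow and Lopatto, 2026). Rough design densities with $\alpha>1$ were studied by Aronow and Lopatto (2026) and Dobriban *et al.* (2026). For longitudinal data, Fan and Wu (2008) used differencing to protect covariance estimates against a rough mean. We know of no published determination of the minimax rate for an off-diagonal element of $\Sigma$ in this regime.

We show that the variance rate does not carry over. A covariance requires two observations of one subject to be matched at the same time, and this changes the exponent. Many pairs of matching bandwidths are equally good, so pooling them gains a logarithmic factor. The gain depends on how strongly the covariates can be dependent, and we prove matching bounds for it under the conditions given in the summary. We also show that adaptation to $\alpha<\min(1,p/4)$ costs only a constant factor. By contrast, adaptive estimation of a quadratic functional below the parametric rate costs a power of $\log n$ (Efromovich and Low, 1996).

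Several of our tools have precedents. Higher order $U$-statistics truncated along a hyperbola appear in Robins *et al.* (2008, 2017). Newey and Robins (2018) estimated the two factors of a product from separate samples. Priors that match normal moments were used by Wang *et al.* (2008) and Shen *et al.* (2020). Our least favourable design is modelled on Riesz products along a hyperbola (Temlyakov, 1995), and the imaginary arguments that keep it bounded go back to Salem and Zygmund (1947).

Section 2 describes the estimator and states the results. Section 3 gives examples and Section 4 discusses limitations. The regularity conditions and all proofs are in Appendix A.

## 2. Estimation procedure and minimax rates

Let $\mathcal P(\alpha,B)$ be the class of models (1) that satisfy conditions 1–4 of Appendix A. In brief:

- $m$ lies in a Hölder ball of order $\alpha$.
- The marginal densities $f_j$ of the $x_{ij}$ are bounded above and below, and have smoothness $\alpha-1$ if $\alpha>1$.
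- The joint density of $(x_{ij},x_{il})$, $j\ne l$, is at most $B\in[2,\infty]$, where $B=\infty$ means no restriction.
- The errors have bounded fourth moments, and the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

Assume that $s=\alpha/p<1/4$, and define

$$\lambda=\log\min(B,n),\qquad r_n(\alpha)=\frac{\lambda^{p/(2\alpha+p)}}{\log n}\;n^{-6\alpha/(2\alpha+p)}.\tag{2}$$

### 2.1. Three-subject difference estimate

Let $h_0=1/\lceil n^{1/p}\rceil$, $h_k=2^{-k}h_0$ and $v_k=h_k^p$. The *cells of level $k$* are the cubes of the regular grid with side $h_k$, and $Q_k(x)$ is the cell containing $x$. Put $\nu=\lceil\alpha\rceil-1$. Let $\Pi_k(x,x')$ be the kernel of the orthogonal projection in $L_2[0,1]^p$ onto functions that are polynomials of degree at most $3\nu$ on each cell of level $k$. For $\alpha\le1$ it is simply $v_k^{-1}1\{x'\in Q_k(x)\}$.

For $L$ a multiple of 3, let $\mathcal K_L=\{L/3,\dots,2L/3\}$. For $j\ne l$, define

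$$W_{ii'i''}=\frac1{|\mathcal K_L|}\sum_{k\in\mathcal K_L}\Pi_k(x_{ij},x_{i'j})\,\Pi_{L-k}(x_{il},x_{i''l}),$$

$$\hat\sigma_{jl}(L)=\frac{\sum W_{ii'i''}(y_{ij}-y_{i'j})(y_{il}-y_{i''l})}{\sum W_{ii'i''}},\qquad \hat V_{jk}=\frac{\sum\Pi_k(x_{ij},x_{i'j})(y_{ij}-y_{i'j})^2}{2\sum\Pi_k(x_{ij},x_{i'j})}.\tag{3}$$

The sums run over distinct subjects. Both ratios are truncated to $[-3M^2,3M^2]$ and set to 0 if undefined. In $\hat\sigma_{jl}$, one subject removes the mean at visit $j$ and another removes it at visit $l$. Every bandwidth pair $(h_k,h_{L-k})$ has the same product, and therefore the same order of bias.

Let $L(\alpha)$ be the smallest multiple of 3 with $2^{L(2\alpha+p)}\ge\lambda n^{1-4\alpha/p}$, and let

$$k^*=\Big\lfloor\frac{1-4s}{p(1+4s)}\log_2n\Big\rfloor .$$

Form the symmetric matrix with off-diagonal elements $\hat\sigma_{jl}\{L(\alpha)\}$, $j<l$, and diagonal elements $\hat V_{jk^*}$. Let $\hat\Sigma$ be its Frobenius projection onto the matrices with eigenvalues in $[M^{-1},M]$. The Cholesky decomposition of $\hat\Sigma$ gives $\hat\phi$ and $\hat d_j^2$.

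#### 2.1.1. Bandwidth selection

Suppose that we know only that $\alpha\le\bar\alpha<\min(1,p/4)$, so that $\nu=0$. Split the subjects into two halves, and the first half into $\lceil24\log n\rceil$ groups of nearly equal size. For $0\le k\le\log_2n$, let $\tilde V_{jk}$ be the median of $\hat V_{jk}$ over the groups, and put

$$b_k=(\log n)^2(2^{kp}/n)^{1/2},\qquad\tilde\sigma_{jj}=\min_k(\tilde V_{jk}+b_k).$$

Let $\hat a$ be the largest $a\in\{1/\log n,2/\log n,\dots\}\cap(0,\bar\alpha]$ such that

$$\tilde V_{jk}-\tilde\sigma_{jj}\le h_k^{2a}\qquad\text{for all }j\text{ and all }k\in\mathcal K_{L(a)}.\tag{4}$$

If there is none, take $\hat a=1/\log n$. Compute $\hat\sigma_{jl}\{L(\hat a)\}$ from the second half, use $\tilde\sigma_{jj}$ on the diagonal and project as before. Call the results $\tilde\Sigma$, $\tilde\phi$ and $\tilde d_j^2$.

### 2.2. Theoretical comparison

*Theorem 1.* Let $0<\alpha<p/4$. For large $n$, uniformly over $B\in[2,\infty]$ and $\mathcal P(\alpha,B)$,

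(a) $E\|\hat\Sigma-\Sigma\|_F^2+E\|\hat\phi-\phi\|^2+\sum_jE(\hat d_j^2-d_j^2)^2\le Cr_n(\alpha)$, and

(b) $E(\hat V_{jk^*}-\sigma_{jj})^2\le Cn^{-8\alpha/(4\alpha+p)}$.

Part (b) is the familiar variance rate and serves as an ingredient of part (a). The next theorem shows that part (a) cannot be improved.

*Theorem 2.* Let $0<\alpha<p/4$, and let $\Sigma_0$ have eigenvalues in $(M^{-1},M)$. Let $\vartheta(\Sigma)$ be continuously differentiable near $\Sigma_0$, with $\partial\vartheta/\partial\sigma_{jl}\ne0$ at $\Sigma_0$ for some $j\ne l$. Let $\mathcal P_0$ consist of the models in $\mathcal P(\alpha,B)$ with uniform marginal designs, normal errors independent of the covariates, and $\Sigma$ in a fixed neighbourhood of $\Sigma_0$. There is a $c>0$ such that, for large $n$ and all $B\in[2,\infty]$,

$$\inf_{\hat\vartheta}\sup_{\mathcal P_0}E\{\hat\vartheta-\vartheta(\Sigma)\}^2\ge\begin{cases}c\,r_n(\alpha)&\text{if }\alpha\text{ is not an integer},\\ c\,r_n(\alpha)/(\log n)^4&\text{if }\alpha\text{ is an integer}.\end{cases}$$

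Theorem 2 applies to every covariance $\sigma_{jl}$ with $j\neq l$ and to every correlation. It applies to every $\phi_{jl}$, because $\partial\phi_{jl}/\partial\sigma_{jl}$ is a diagonal element of a positive definite matrix. It applies to $d_j^2$ whenever some $\phi_{jl}\ne0$, because $\partial d_j^2/\partial\sigma_{jl}=-2\phi_{jl}$.

For non-integer $\alpha$, the minimax risk for these quantities is therefore of exact order (2). For fixed finite $B$ this is $n^{-6\alpha/(2\alpha+p)}/\log n$, and for $B=\infty$ it is $(n^3\log n)^{-2\alpha/(2\alpha+p)}$. Since $6s/(1+2s)<8s/(1+4s)$ for $s<1/4$, both are polynomially slower than the variance rate.

*Theorem 3.* Fix $B\in[2,\infty]$ and $\bar\alpha<\min(1,p/4)$. The estimator of Section 2.1.1 does not depend on $\alpha$, and for every $\alpha\in(0,\bar\alpha]$

$$\sup_{\mathcal P(\alpha,B)}\Big\{E\|\tilde\Sigma-\Sigma\|_F^2+E\|\tilde\phi-\phi\|^2+\sum_jE(\tilde d_j^2-d_j^2)^2\Big\}=O\{r_n(\alpha)\}.$$

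The reason is that the bias of $\hat\sigma_{jl}$ is controlled by the roughness of $m$ at the levels in $\mathcal K_L$. These levels are coarser than $k^*$, so pairs of observations can test the roughness there with a polynomial margin.

## 3. Examples

### 3.1. Example 1

Let $p=1$ and $\alpha=1/6$. Each variance can be estimated with mean-squared error $O(n^{-4/5})$. The minimax risk for $\phi_{21}$ is of order $n^{-3/4}(\log n)^{-1/4}$ under arbitrary dependence, and $n^{-3/4}(\log n)^{-1}$ under a bounded joint density.

### 3.2. Example 2

Let $\alpha=2$, with Lipschitz marginal densities, which is essentially the smoothness assumed by Yao and Li (2013). With $p=9$ covariates, the minimax risk for $\phi$ is $n^{-12/13}$ up to logarithmic factors. The variances can be estimated at rate $n^{-16/17}$.

### 3.3. Example 3

If $x_{ij}$ and $x_{il}$ are independent, lemmas 1(a) and 2 below show that $\hat\sigma_{jl}(0)$ has mean-squared error $O(1/n)$ for every $\alpha>0$. The slow rate in theorem 2 is therefore caused by dependence between the covariates. It appears already with uniform marginals and a joint density bounded by 2.

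## 4. Concluding remarks

We have found the exact order of the minimax risk for the Cholesky coefficients in model (1) for non-integer $\alpha<p/4$, including its dependence on the joint design. For integer $\alpha$ our bounds differ by $(\log n)^4$, and we do not know the correct logarithmic factor. Adaptation is proved only for $\alpha\le\bar\alpha<\min(1,p/4)$ and a fixed, known $B$. The results concern rates, and we have not studied constants or finite sample performance.

## Appendix A: Proofs

Fix $M\ge2$. The norm $\|\cdot\|_\alpha$ is the sum of the supremum norms of the derivatives of order at most $\nu=\lceil\alpha\rceil-1$ and the $(\alpha-\nu)$-Hölder seminorms of those of order $\nu$.

*Condition 1.* $\|m\|_\alpha\le M$.

*Condition 2.* $M^{-1}\le f_j\le M$ on $[0,1]^p$. If $\alpha>1$, then $\|f_j\|_{\alpha-1}\le M$.

*Condition 3.* If $B<\infty$, then $(x_{ij},x_{il})$ has a density bounded by $B$ for all $j\ne l$.

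*Condition 4.* $E(\varepsilon_i\mid\mathbf x_i)=0$ and $E(\varepsilon_{ij}^4\mid\mathbf x_i)\le3M^2$. The matrix $\Sigma=\operatorname{cov}(\varepsilon_i\mid\mathbf x_i)$ has eigenvalues in $[M^{-1},M]$.

Throughout, $n$ is large. The constants $C$ and $c$ do not depend on $n$, and they depend on $B$ only in Section A.3. Define

$$g_{jk}(x)=\int\Pi_k(x,x')\{m(x)-m(x')\}f_j(x')\,dx',\qquad G(x,x')=\sum_{k\in\mathcal K_L}g_{jk}(x)\,g_{l,L-k}(x'),$$

and write $EG=E\,G(x_{1j},x_{1l})$.

*Lemma 1.* Let $\alpha'=\min(\alpha,1)$.

(a) $\int_Qg_{jk}f_j=0$ for every cell $Q$ of level $k$.

(b) $|g_{jk}|\le Ch_k^\alpha$. The oscillation of $g_{jk}$ on a cell of level $t\ge k$ is at most $Ch_k^\alpha2^{-\alpha'(t-k)}$.

(c) $\big|\iint\Pi_k(x,x')\{m(x)-m(x')\}^2f_j(x)f_j(x')\,dx\,dx'\big|\le Ch_k^{2\alpha}$.

*Proof.* Part (a) follows from the symmetry of $\Pi_k$. For the other parts, rescale a cell of side $h=h_k$ to the unit cube and drop the subscripts. Only differences of $m$ matter, so assume that $m$ vanishes at the centre. We have

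$$g=T(m,f):=m\Pi f-\Pi(mf),\qquad \|T(m,f)\|_{\alpha'}\le C\|m\|_{\alpha'}\|f\|_\infty .$$

If $\alpha\le1$, then $\|m\|_{\alpha'}\le Ch^\alpha$, which gives (b) and (c).

If $\alpha>1$, let $P$ and $S$ be the Taylor polynomials of $m$ and $f$ at the centre, of degrees $\nu$ and $\nu-1$. Then

$$\|P\|_{\alpha'}\le Ch,\qquad\|m-P\|_{\alpha'}\le Ch^\alpha,\qquad\|f-S\|_\infty\le Ch^{\alpha-1}.$$

Since $T(P,S)=0$, we have $g=T(m-P,f)+T(P,f-S)$, which gives (b). Half of the integral in (c), over the rescaled cell, equals

$$\|(I-\Pi)(mf)\|_2^2-\langle(I-\Pi)(m^2f),(I-\Pi)f\rangle .$$

Now $mf=PS+O(h^\alpha)$, $m^2f=P^2S+O(h^{\alpha+1})$ and $f=S+O(h^{\alpha-1})$, and $\Pi$ reproduces all three polynomials. This gives (c). ∎

*Lemma 2.* For every $L$ and $k$,

$$E\{\hat\sigma_{jl}(L)-\sigma_{jl}\}^2\le C\Big\{\frac{(EG)^2}{(L+1)^2}+\frac{2^{Lp}}{n(L+1)}\Big\},\qquad E(\hat V_{jk}-\sigma_{jj})^2\le C\Big(h_k^{4\alpha}+\frac{2^{kp}}n\Big).$$

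*Proof.* Write either estimator as a truncated ratio $U/U_0$ of averages over distinct subjects. In both cases $EU_0\ge c$, because $\Pi_kf_j\ge M^{-1}-o(1)$ uniformly. Let $\theta$ be the target. Separating the event $U_0<EU_0/2$ and using Chebyshev's inequality, we see that the risk is at most

$$C\{E(U-\theta U_0)^2+\operatorname{var}(U_0)\}.$$

For $\hat\sigma_{jl}$ we have $E(U-\theta U_0)=EG/|\mathcal K_L|$. For $\hat V_{jk}$ this mean is bounded by lemma 1(c).

By Hoeffding's decomposition, an average of a kernel $H$ over distinct subjects has variance at most

$$C\sum_{S\ne\emptyset}n^{-|S|}E\{E(H\mid\text{subjects in }S)^2\}.$$

For $\hat V_{jk}$ this is $O\{n^{-1}+(n^2v_k)^{-1}\}$. For $\hat\sigma_{jl}$, both kernels are bounded by $C\bar W\prod_{i\le3}(1+\|\varepsilon_i\|^2)$, where $\bar W$ is the average over $k\in\mathcal K_L$ of

$$(v_0v_L)^{-1}\,1\{x_{2j}\in Q_k(x_{1j}),\ x_{3l}\in Q_{L-k}(x_{1l})\}.$$

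By condition 4 it suffices to bound the conditional means of $\bar W$. Given one subject, the conditional mean is at most $M^2$. Given two subjects, it is at most $M/v_{2L/3}$, so its second moment is at most $M^3/v_{2L/3}$. Finally,

$$E\bar W^2\le\frac{C}{(L+1)^2(v_0v_L)^2}\sum_{k,k'}v_{k\vee k'}\,v_{L-(k\wedge k')}\le\frac C{(L+1)v_0v_L}.$$

Since $v_k\asymp2^{-kp}/n$, the lemma follows. ∎

### A.1. Proof of theorem 1

Part (b) follows from lemma 2. For part (a), put $L=L(\alpha)\asymp\log n$ and $\beta=(h_0h_L)^\alpha$. By lemma 1(b), $|G|\le CL\beta$.

Now fix $x'$ and let $x$ have density $f_j$. Consider the martingale obtained by conditioning $G(x,x')$ on $Q_t(x)$, $t=0,1,\dots$. By lemma 1 it starts at 0, and its increment from $t$ to $t+1$ is at most

$$C\beta\sum_{k\le\min(t,L)}2^{-\alpha'(t-k)}\le C\beta\,2^{-\alpha'(t-L)_+}.$$

The Azuma–Hoeffding bound gives $\iint e^{zG}f_jf_l\le\exp(Cz^2L\beta^2)$ for all real $z$. If $B<\infty$, the law of $(x_{1j},x_{1l})$ has density at most $BM^2$ with respect to $f_j\otimes f_l$. Jensen's inequality then gives

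$$z\,EG\le\log(BM^2)+Cz^2L\beta^2 .$$

Optimizing over $z$ and combining with $|G|\le CL\beta$, we obtain $(EG)^2\le CL\lambda\beta^2$ for every $B$. By lemma 2,

$$E(\hat\sigma_{jl}-\sigma_{jl})^2\le\frac CL\big(\lambda n^{-4s}2^{-2L\alpha}+2^{Lp}/n\big)\le Cr_n(\alpha).$$

The diagonal errors are of smaller order. Projection does not increase the Frobenius error, and $(\phi,d_1^2,\dots,d_J^2)$ is a Lipschitz function of $\Sigma$ on the set onto which we project. ∎

### A.2. Proof of theorem 2

Relabel the visits so that $\{j,l\}=\{1,2\}$, and put $N=nJ$. We construct two mixtures of models whose values of $\sigma_{12}$ differ by $2\Delta$, with $\Delta^2\asymp r_n(\alpha)$, and whose total variation distance is at most $1/2$. A small constant $\delta\in(0,1/J)$ is chosen last. The constants $C$ do not depend on $\delta$, and $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

#### A.2.1. The regression functions

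Let $q=\lceil1/s\rceil$. Let $\mu_0$ be the Gauss–Hermite distribution with $q+1$ atoms, which has the moments of $N(0,1)$ up to order $2q+1$. The normalized Hermite polynomials $\chi_0,\dots,\chi_q$ form an orthonormal basis of $L_2(\mu_0)$. Let $\pi_0$ be the smallest mass of an atom, and fix an integer $R\ge\pi_0^{-4}\ge(q+1)^4$.

In this section the grids have sides $h_0=1/\lceil(n/\delta)^{1/p}\rceil$ and $h_k=R^{-k}h_0$, with $v_k=h_k^p$. Thus $nv_0\le\delta$. Let $L$ be the smallest integer with $R^{L(2\alpha+p)}\ge\lambda n^{1-4s}$. Then $L\asymp\log n$ and $R^L\le n$.

Let $\mathcal T$ index the $2L+1$ triples $(k_t,k'_t,\varsigma_t)$ given by

$$(k,\,L-k,\,+1),\quad0\le k\le L,\qquad\text{and}\qquad(k,\,L-1-k,\,-1),\quad0\le k<L.$$

They form a staircase with alternating signs. For any sequence $z_0,\dots,z_L$,

$$\sum_t\varsigma_tz_{k_t}=\sum_t\varsigma_tz_{k'_t}=z_L.\tag{5}$$

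Also, since $(k_t\vee k_{t'})+(k'_t\vee k'_{t'})\ge L-1+|k_t-k_{t'}|$,

$$\sum_{t,t'}v_{k_t\vee k_{t'}}\,v_{k'_t\vee k'_{t'}}\le CLv_0v_L.\tag{6}$$

For each $t$, attach a coefficient $\xi_{tQ}$ to every cell $Q$ of level $k_t$, and a coefficient $\zeta_{tQ}$ to every cell of level $k'_t$. Under the prior, all coefficients are independent with law $\mu_0$. Let $u(x)$ and $w(x)$ be the vectors, indexed by $\mathcal T$, of the $\xi$- and $\zeta$-coefficients of the cells containing $x$. Each has prior law $\mu=\mu_0^{\otimes\mathcal T}$.

Fix a smooth function $\psi$ with values in $[0,1]$, equal to 1 on $[0,1]^p$ and to 0 outside $(-1,2)^p$. Let $\psi_Q$ be its rescaling to $Q$. Define $m^\pm=m_\xi\pm m_\zeta$, where

$$m_\xi=\delta\sum_th_{k_t}^\alpha\sum_Q\xi_{tQ}\psi_Q,\qquad m_\zeta=\delta\sum_th_{L-k_t}^\alpha\sum_Q\zeta_{tQ}\psi_Q .$$

The terms of level $k$ have derivatives of order $r\le\nu+1$ bounded by $C\delta h_k^{\alpha-r}$. For non-integer $\alpha$,

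$$\sum_kh_k^{\alpha-\nu}\min(1,z/h_k)\le Cz^{\alpha-\nu}\qquad(z>0).$$

Hence $\|m^\pm\|_\alpha\le C\delta\le M$. For integer $\alpha$ the sum is at most $(L+1)z$, and we divide $m_\xi$ and $m_\zeta$ by $L+1$. This divides $\Delta$ below by $(L+1)^2$ and leaves the rest of the proof unchanged.

#### A.2.2. The design kernel

*Lemma 3.* There are $\rho\in(0,1)$, with $\rho^2\asymp\lambda/\log n$, and a function

$$F(u,w)=\sum_{\mathbf r\in\{0,\dots,q\}^{\mathcal T}}c_{\mathbf r}\prod_t\chi_{r_t}(u_t)\chi_{r_t}(w_t)$$

with the following properties:

(a) $0<F\le B^{1/2}$ on the support of $\mu\otimes\mu$;

(b) $c_{\mathbf 0}=1$, and $|c_{\mathbf r}|\le1/6$ for $\mathbf r\ne\mathbf 0$;

(c) $c_{\mathbf r}=\prod_t(\varsigma_t\rho)^{r_t}$ whenever $\sum_tr_t\le q$.

*Proof.* Put $T=\lceil|\mathcal T|/\lambda\rceil$. Divide $\mathcal T$ into at most $\lceil\lambda\rceil\le3\lambda$ blocks of size at most $T$. For a block $A$, define

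$$D_A(z)=\prod_{t\in A}\sum_{r=0}^q(z\varsigma_tT^{-1/2})^r\chi_r(u_t)\chi_r(w_t).$$

At the imaginary nodes $z=0,\pm\mathrm i,\dots,\pm q\mathrm i$, each factor has real part $1+O(T^{-1})$ and imaginary part $O(T^{-1/2})$. Hence $|D_A(z)|\le C$ at these nodes, uniformly in $T$.

Let $F_A$ be the value at a real point $\kappa\in(0,1)$ of the Lagrange polynomial interpolating $D_A$ at the nodes. It is real by conjugate symmetry. Since $D_A(0)=1$, we have $|F_A-1|\le C\kappa$. Fix $\kappa$ so that this is at most $1/6$, and put $\rho=\kappa T^{-1/2}$ and $F=\prod_AF_A$.

Then $0<F\le e^{\lambda/2}\le B^{1/2}$. Interpolation reproduces $z^r$ for $r\le2q$, which gives (c) and $c_{\mathbf 0}=1$. The non-constant coefficients of $F_A$ are eigenvalues of the kernel $F_A-1$, so they are at most $1/6$ in absolute value. This gives (b). ∎

Let $\mathbf E_{12}$ be the $J\times J$ matrix with a single 1 in position $(1,2)$, and put

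$$\Delta=\delta^2(h_0h_L)^\alpha\rho,\qquad\Sigma^\pm=\Sigma_0\mp\Delta(\mathbf E_{12}+\mathbf E_{12}^{\mathrm T}).$$

By the choice of $L$, we have $\Delta^2\asymp r_n(\alpha)$ for fixed $\delta$, and

$$nLR^{-Lp}\Delta^2\le C.\tag{7}$$

Define a measure $\bar P^\pm$ on the coefficients, the design $X$ and the responses as follows. The coefficients follow the prior. The design has Lebesgue density $\prod_iF\{u(x_{i1}),w(x_{i2})\}$. The responses have mean function $m^\pm$ and independent $N(0,\Sigma^\pm)$ error vectors. The design density is not exactly normalized, and Section A.2.5 corrects this.

#### A.2.3. Reduction to normal distributions

Write $E_0$ for expectation when the $N$ design points are independent and uniform. Form a multigraph whose vertices are the cells of level 0, in which subject $i$ is an edge from $Q_0(x_{i1})$ to $Q_0(x_{i2})$. Let $\mathcal E$ be the event that

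(i) this graph has no cycle, loop or repeated edge,

(ii) no component has more than $\log n$ edges, and no cell of level 0 contains more than $\log n$ design points, and

(iii) any two design points of the same subject are more than $4h_0$ apart in the supremum norm.

Under $E_0$, the expected number of cycles of length $r\ge1$ is at most $(2\delta)^r$. By Cayley's formula, the expected number of subtrees with $r$ edges is at most $ev_0^{-1}(2e\delta)^r$. The probability that some cell contains $r$ points is at most $1/(v_0r!)$. Property (iii) fails with probability at most $C\delta$. Hence, for small $\delta$,

$$E_0(1_{\mathcal E})\ge1-C\delta-o(1),\qquad E_0\sum_{\mathcal C}|\mathcal C|^2\le C/v_0,\tag{8}$$

where $\mathcal C$ runs over the components and $|\mathcal C|$ counts their cells.

For $X\in\mathcal E$, let $\Lambda_X$ be the prior multiplied by $\prod_iF\{u(x_{i1}),w(x_{i2})\}$. Assign each coefficient to the cell of level 0 that contains its cell.

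*Lemma 4.* Let $X\in\mathcal E$.

(a) $\Lambda_X$ is a probability measure. Different components are independent under it, and the coefficients in any one cell of level 0 have their prior law.

(b) The moments of $\Lambda_X$ up to order $q$ are those of the following centred normal law. For each $t$, let subject $i$ join the coefficients $u_t(x_{i1})$ and $w_t(x_{i2})$. All variances are 1. Two coefficients joined by a path of length $r$ have covariance $(\varsigma_t\rho)^r$, and all other covariances are 0.

*Proof.* The kernel $F$ integrates to 1 in either argument under $\mu$. Integrating out the coefficients of a leaf cell therefore removes its edge. Leaves can be removed so that any given cell remains until last. Together with the product form of $\Lambda_X$, this proves (a).

For (b), replace $\mu_0$ by $N(0,1)$. Replace $F$ by the product over $t$ of the Mehler kernels, that is, the densities of standard bivariate normal laws with correlations $\varsigma_t\rho$ relative to independent ones. The graph on the coefficients is a forest by (i). The resulting law is thus a normal Markov chain along each tree, with the stated covariances.

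A Mehler kernel maps $\chi_r$ to $(\varsigma_t\rho)^r\chi_r$. By lemma 3(c), $F$ and the product of Mehler kernels act identically on polynomials of total degree at most $q$, and they do not raise the degree. Take a monomial of degree at most $q$ and a leaf cell, containing $x_{i2}$ say. Integrate out the coefficients of that cell other than $w(x_{i2})$, and then integrate out $w(x_{i2})$. Under both laws this gives the same polynomial, of degree at most $q$, in the remaining coefficients. Induction on the number of edges proves (b). ∎

By part (a), the design has Lebesgue measure on $\mathcal E$ under both $\bar P^+$ and $\bar P^-$. Given $X\in\mathcal E$, the vector of the $N$ values of $m^\pm$ is a sum of independent vectors $\mathbf m_{\mathcal C}$, one for each component. There are $O(n)$ of them. By (ii), each has $O(\log^2n)$ non-zero entries, and these are of size $O(n^{-s})$.

Replace the $\mathbf m_{\mathcal C}$ one at a time by normal vectors with the same moments up to order $q$. The density $\varphi$ of the $N$ errors satisfies $\|\partial_{\mathbf z}^{q+1}\varphi\|_1\le C\|\mathbf z\|^{q+1}$ for every direction $\mathbf z$. By Taylor's formula, the total change in the conditional law of the responses is, in $L_1$,

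$$O\{n(n^{-s}\log n)^{q+1}\}=o(1).$$

Let $\Gamma$ be the $N\times N$ cross-covariance matrix under $\Lambda_X$ between the values of $m_\xi$ and those of $m_\zeta$. The two approximating normal laws are centred, and their covariance matrices have eigenvalues at least $M^{-1}$. These matrices differ by $2(\Xi+\Xi^{\mathrm T})$, where

$$\Xi=\Gamma-\Delta\,I_n\otimes\mathbf E_{12}.$$

The symmetrized Kullback–Leibler divergence is thus at most $C\|\Xi\|_F^2$. By Pinsker's inequality, the data marginals of $\bar P^+1_{\mathcal E}$ and $\bar P^-1_{\mathcal E}$ are within $L_1$-distance

$$C\{E_0(\|\Xi\|_F^21_{\mathcal E})\}^{1/2}+o(1).\tag{9}$$

#### A.2.4. Cancellation along the staircase

*Lemma 5.* $E_0(\|\Xi\|_F^21_{\mathcal E})\le C\delta$.

*Proof.* Let $\boldsymbol\psi_k(x)\in\mathbb R^N$ contain the values of $\psi_{Q_k(x)}$ at the design points. For distinct subjects $\mathbf i=(i_1,\dots,i_r)$ with $r$ odd, let $I_t(\mathbf i)$ indicate that

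- $x_{i_12}$ and $x_{i_22}$ share a cell of level $k'_t$,
- $x_{i_21}$ and $x_{i_31}$ share a cell of level $k_t$,

and so on alternately along the sequence. For $r=1$, put $I_t=1$. Lemma 4(b) gives

$$\Gamma=\Delta\sum_{r\text{ odd}}\rho^{r-1}\sum_{\mathbf i}\Gamma_{\mathbf i},\qquad\Gamma_{\mathbf i}=\sum_t\varsigma_tI_t(\mathbf i)\,\boldsymbol\psi_{k_t}(x_{i_11})\,\boldsymbol\psi_{k'_t}(x_{i_r2})^{\mathrm T}.$$

A path in a forest is determined by its end cells. It contributes to a given entry only if those cells equal or touch the cells of the two design points concerned. So at most $9^p$ sequences contribute to any entry. With $\mathbf 1_{ij}$ denoting the coordinate vector of observation $(i,j)$,

$$\|\Xi\|_F^2\le9^p\Delta^2\Big(\sum_i\|\Gamma_i-\mathbf 1_{i1}\mathbf 1_{i2}^{\mathrm T}\|_F^2+\sum_{r\ge3}\sum_{\mathbf i}\|\Gamma_{\mathbf i}\|_F^2\Big).\tag{10}$$

For $r=1$, write $\boldsymbol\psi_k(x_{i1})=\mathbf 1_{i1}+\mathbf a_k$ and $\boldsymbol\psi_k(x_{i2})=\mathbf 1_{i2}+\mathbf b_k$. By (iii), $\mathbf a_k$ and $\mathbf b_{k'}$ have disjoint supports. These consist of points of other subjects, within $2h_k$ of $x_{i1}$ and within $2h_{k'}$ of $x_{i2}$ respectively. Identity (5) gives

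$$\Gamma_i-\mathbf 1_{i1}\mathbf 1_{i2}^{\mathrm T}=\mathbf a_L\mathbf 1_{i2}^{\mathrm T}+\mathbf 1_{i1}\mathbf b_L^{\mathrm T}+\sum_t\varsigma_t\mathbf a_{k_t}\mathbf b_{k'_t}^{\mathrm T}.$$

On $\mathcal E$, the first two terms have expected squared norm at most $CNv_L$. The squared norm of the third is at most

$$\sum_{t,t'}\langle\mathbf a_{k_t},\mathbf a_{k_{t'}}\rangle\langle\mathbf b_{k'_t},\mathbf b_{k'_{t'}}\rangle .$$

Each summand is bounded by a count of pairs of distinct design points. By (6), the expectation is at most $CN^2Lv_0v_L$. The first sum in (10) therefore has expectation at most $C\delta nLR^{-Lp}$ on $\mathcal E$.

For $r\ge3$, we have $\|\Gamma_{\mathbf i}\|_F^2\le\{\sum_tI_t(\mathbf i)\}^2N_1N_2$. Here $N_1$ and $N_2$ count the design points within $2h_0$ of $x_{i_11}$ and of $x_{i_r2}$. Given the covariates of the $r$ subjects, $N_1N_2$ has mean at most $Cr^2$. The $r-1$ conditions in $I_t$ involve disjoint pairs of points, so (6) gives

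$$E_0\Big\{\sum_tI_t(\mathbf i)\Big\}^2\le CLv_0v_L\,v_0^{r-3}.$$

There are at most $n^r$ sequences of length $r$. The second sum in (10) therefore has expectation at most $CnLR^{-Lp}\sum_{r\ge3}r^2\delta^{r-1}$. Inequality (7) completes the proof. ∎

#### A.2.5. Uniform marginal designs

For given coefficients, let $(1+\theta_1)\mu$ and $(1+\theta_2)\mu$ be the laws of $u(x)$ and $w(x)$ when $x$ is uniform. Put $\Theta=\|\theta_1\|^2+\|\theta_2\|^2$, with norms in $L_2(\mu)$. Write $\theta_1=\sum_Q\theta_{1Q}$, summing over the cells of level 0, where

$$\theta_{1Q}(z)=\int_Q\big[1\{u(x)=z\}/\mu(z)-1\big]\,dx .$$

If the finest cell shared by $x$ and $x'$ has level $k$, then $u(x)$ and $u(x')$ have at most $2k+2$ coefficients in common. Hence, under the prior,

$$\sum_z\Pr\{u(x)=u(x')=z\}/\mu(z)\le(q+1)^{2k+2}.$$

It follows that $\theta_{1Q}$ has mean 0 and

$$E\|\theta_{1Q}\|^2\le v_0\sum_kv_k(q+1)^{2k+2}\le Cv_0^2 .$$

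The same holds for $\theta_2$. By lemma 4(a), the $\Lambda_X$-mean of $\Theta$ is at most $Cv_0^2\sum_{\mathcal C}|\mathcal C|^2$. Let $\mathcal G=\{n\Theta\le\delta^{1/2}\}$. By (8) and Markov's inequality,

$$\bar P^\pm(\mathcal E\setminus\mathcal G)\le C\delta^{1/2},\qquad\bar P^\pm(\mathcal E\cap\mathcal G)\ge1-C\delta^{1/2}-o(1).\tag{11}$$

Let $K$ be the operator on $L_2(\mu)$ with kernel $F$. By lemma 3(b), its norm on functions with mean 0 is at most $1/6$. The equations

$$\gamma_1+K\gamma_2=\theta_1,\qquad K\gamma_1+\gamma_2=\theta_2$$

therefore have a solution with mean 0 and $\|\gamma_1\|^2+\|\gamma_2\|^2\le C\Theta$. Every atom of $\mu$ has mass at least $\pi_0^{2L+1}\ge\pi_0n^{-1/2}$. So on $\mathcal G$ the four functions $\theta_1,\theta_2,\gamma_1,\gamma_2$ are uniformly $O(n^{-1/4})$. On $\mathcal G$, define

$$f(x,x')=F(u,w)\,\frac{1+\gamma_1(u)+\gamma_2(w)}{\{1+\theta_1(u)\}\{1+\theta_2(w)\}},\qquad u=u(x),\quad w=w(x').$$

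Its integral over $x'$ is $(1+\gamma_1+K\gamma_2)/(1+\theta_1)=1$, and likewise over $x$. Also $0<f\le\{1+o(1)\}B^{1/2}\le B$. Outside $\mathcal G$, put $f=1$.

Give $(x_{i1},x_{i2})$ the density $f$, and let the other covariates be independent and uniform. With $m^\pm$ and $\Sigma^\pm$, every value of the coefficients now defines a member of $\mathcal P_0$. Let $P^\pm$ be the joint law of the coefficients and the data.

On $\mathcal G$, put $\omega=F/f-1$. Because $f$ has uniform marginals, $E_f\omega^2\le C\Theta$. Moreover, $|E_f\omega|=|\langle\theta_1,K\theta_2\rangle|\le\Theta$. Hence

$$E_f\Big\{\prod_{i=1}^n(1+\omega_i)-1\Big\}^2=(1+2E_f\omega+E_f\omega^2)^n-2(1+E_f\omega)^n+1\le Cn\Theta\le C\delta^{1/2}.$$

Thus $\|(P^\pm-\bar P^\pm)1_{\mathcal G}\|_1\le C\delta^{1/4}$. Since $P^\pm$ is a probability measure, (11) then gives

$$\|P^\pm-\bar P^\pm1_{\mathcal E}\|_1\le C\delta^{1/4}+o(1).$$

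By (9) and lemma 5, the data marginals of $P^+$ and $P^-$ are within total variation distance $C\delta^{1/4}+o(1)$. This is at most $1/2$ for a small fixed $\delta$. Finally, $|\vartheta(\Sigma^+)-\vartheta(\Sigma^-)|\ge c\Delta$, so Le Cam's two-mixture bound gives a risk of at least $c\Delta^2$. ∎

### A.3. Proof of theorem 3

We return to the grids of Section 2.1, with $\nu=0$. Let $\bar f_{jk}$ be the average of $f_j$ on each cell of level $k$, and let $\bar m_{jk}$ be the $f_j$-weighted average of $m$ on that cell. Then $g_{jk}=\bar f_{jk}(m-\bar m_{jk})$. The ratio of the expectations of the numerator and denominator of $\hat V_{jk}$ is $\sigma_{jj}+\tau_{jk}$, where

$$0\le\tau_{jk}=\frac{\int\bar f_{jk}(m-\bar m_{jk})^2f_j}{\int\bar f_{jk}f_j}\le Ch_k^{2\alpha}.$$

For $k\le k'$, the function $\bar m_{jk'}-\bar m_{jk}$ is constant on cells of level $k'$. Therefore

$$0\le\int g_{jk}\,g_{jk'}f_j=\int\bar f_{jk}\bar f_{jk'}(m-\bar m_{jk'})^2f_j\le C\tau_{jk'}.\tag{12}$$

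Apply the argument of lemma 2 within one group, with target $\sigma_{jj}+\tau_{jk}$. It gives mean-squared error at most $C(\log n)^22^{kp}/n$. By Chebyshev's inequality, a group errs by more than $b_k$ with probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,

$$|\tilde V_{jk}-\sigma_{jj}-\tau_{jk}|\le b_k\qquad\text{for all }j,k.$$

The complementary event contributes $O(n^{-2})$ to the risk, because the final estimates are bounded. We work on the stated event from now on. It implies that

$$0\le\tilde\sigma_{jj}-\sigma_{jj}\le\eta:=\max_j\tau_{jk^*}+2b_{k^*}\le C(\log n)^2n^{-4s/(1+4s)}.$$

Let $a^*$ be the largest grid point not exceeding $\alpha-C_1/\log n$, where $C_1$ is a large constant. Since $2/\{3(1+2s)\}<1/(1+4s)$, we have $2L(a^*)/3\le k^*-c\log n$. The ratio $b_k/h_k^{2\alpha}$ increases geometrically in $k$ and is $O(\log^2n)$ at $k^*$. It is therefore $o(1)$ on $\mathcal K_{L(a^*)}$. For $k$ in that set,

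$$\tilde V_{jk}-\tilde\sigma_{jj}\le\tau_{jk}+b_k\le Ch_k^{2\alpha}\le Ce^{-2C_1/p}h_k^{2a^*}\le h_k^{2a^*}.$$

So $a^*$ satisfies (4), and $\hat a\ge a^*$.

Put $L=L(\hat a)$. Then $L\le L(a^*)$ and $L\asymp\log n$. Since $\hat a$ satisfies (4),

$$\tau_{jk}\le h_k^{2\hat a}+b_k+\eta\le h_k^{2\hat a}+2\eta\qquad(k\in\mathcal K_L).$$

If $B=\infty$, the Cauchy–Schwarz inequality and (12) give $|EG|\le C\sum_k(\tau_{jk}\tau_{l,L-k})^{1/2}$. If $B<\infty$, then (12) gives

$$(EG)^2\le BM^2\iint G^2f_jf_l\le C\sum_{k,k'}\tau_{j,k\vee k'}\,\tau_{l,L-(k\wedge k')}.$$

Because $\hat a\ge\alpha/2$, the sum of $2^{-2\hat a|k-k'|}$ over $k,k'\in\mathcal K_L$ is $O(L)$. In both cases, therefore,

$$\frac{(EG)^2}{(L+1)^2}\le C\Big\{\frac\lambda L(h_0h_L)^{2\hat a}+\eta\,h_{L/3}^{2\hat a}+\eta^2\Big\}.$$

Apply lemma 2 to the second half of the sample, conditionally on the first. The conditional mean-squared error of $\hat\sigma_{jl}(L)$ is at most

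$$C\{r_n(\hat a)+\eta\,h_{L/3}^{2\hat a}+\eta^2\}.$$

The first term is $O\{r_n(\alpha)\}$, because $\hat a\ge\alpha-O(1/\log n)$. The third term, which also bounds the squared diagonal errors, is $o\{r_n(\alpha)\}$. For the second term, put $t=\hat a/p$. Then

$$h_{L/3}^{2\hat a}=n^{-e(t)+o(1)},\qquad e(t)=\frac{2t(4+2t)}{3(1+2t)}.$$

The function $e$ is increasing, $t\ge s-o(1)$, and

$$\frac{4s}{1+4s}+e(s)-\frac{6s}{1+2s}=\frac{2s(1-2s)(1-4s)}{3(1+2s)(1+4s)}>0 .$$

So the second term is also $o\{r_n(\alpha)\}$. The projection and Lipschitz arguments of Section A.1 complete the proof. ∎
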